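# HESSIAN COUNTDOWNS FOR SEQUENTIAL RECOVERY IN TENSOR PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-spiked tensor PCA, the loss of online SGD reports each recovery stage as it happens, and a lower-bulk Hessian eigenvalue repeats that report with more noise. We ask whether the Hessian spectrum contains anything that the loss does not, and show that it determines when the plateau will end. Once accumulated and exponentiated, a centered Hessian trace follows a polynomial whose degree is the number $r$ of spikes and whose roots are the blow-up times of the hidden overlaps. Fitting this polynomial forecasts the time and column of the first recovery from a vanishing fraction of the plateau. Each later stage is forecast just after the preceding one.

For order $p$ and plateaus of length $\Lambda N^{p-2}$, with $\log N\ll\Lambda\ll\sqrt N$, the threshold fraction is $\Lambda^{-1/(2r-1)}$. Under Gaussian noise, this threshold and the limiting variance of the forecast are optimal among all rules that see every iterate, loss, gradient and transverse Hessian eigenvalue. Without the bulk eigenvalues, the same record is indistinguishable from a run on pure noise over any fixed proper fraction of the first plateau.

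## 1 INTRODUCTION

A flat loss curve does not say how long it will stay flat. Finding a logged quantity that does is the problem of hidden progress measures (Barak et al., 2022). We solve it for Hessian spectra in a model where the best possible forecast can be identified.

**Sequential recovery.** The data are independent tensors

$$Y^t=\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p}+W^t,\qquad t\ge1,\tag{1}$$

with unknown orthonormal spikes $v_i\in\mathbb R^N$. Online SGD maintains orthonormal columns $x_1,\dots,x_r$. The overlaps $m_{ij}=\langle v_i,x_j\rangle$ start at scale $N^{-1/2}$, and $r$ of them become macroscopic, one after another, with long plateaus in between (Ben Arous et al., 2026).

**Can the spectrum forecast the stages?** The paper *Observable Clocks for Sequential Recovery in Tensor PCA*, cited below as [OC], detects each stage by thresholding a rescaled column loss $U_{j,t}$. It also reads $U_{j,t}$ from a low eigenvalue of the transverse Hessian $\mathscr K_{j,t}$, and finds that this second readout gains nothing. *Do the Hessian eigenvalues contain information about the stages that the losses lack, and how much?* With $h$ the rescaled step size, we prove that on the first plateau

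$$\exp\Big(\frac{p-2}{p-1}\,h\sum_{u\le t}\operatorname{tr}\big(\mathscr K_{j,u}-p\lambda_jU_{j,u}I\big)\Big)\approx\prod_{i=1}^r\Big(1-\frac t{T_{ij}}\Big),\tag{2}$$

where $T_{ij}$ is the step at which $m_{ij}$ would blow up without competition. Informally, **extrapolating this polynomial to its first root predicts the end of the plateau long before the loss moves, and no other use of the eigenvalues, losses and gradients predicts it earlier or more accurately.**

**What the trace sees.** An overlap $m$ enters the loss through $m^p$ and the Hessian through $m^{p-2}$. On a plateau $\dot m\propto m^{p-1}$, so $m^{p-2}$ is inversely proportional to the time remaining. This quantity sits in the finite-rank part of the Hessian, which [OC] removes by interlacing. That part is far too weak to create an outlier. It shifts all eigenvalues slightly, and the trace collects these shifts.

### 1.1 Our Contributions

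- **The trace as a countdown.** We prove (2) and forecast every stage from it under sub-Gaussian noise, without an eigensolver or noise calibration (Theorems 3.1 and 3.2).
- **The exact cost of a forecast.** We find how much of the first plateau must be observed, and the optimal limiting variance beyond that point (Theorem 3.3).
- **What remains invisible.** Losses, gradients and extreme eigenvalues together give no warning on the plateau time scale. Even the full spectrum cannot determine the second stage during the first plateau (Theorem 3.4).

**Related work.** The recovery mechanism is due to Ben Arous et al. (2021; 2026). Appendix A follows their scheme and its reconstruction in [OC]. Ren et al. (2025) obtain sharp emergence times for shallow networks in terms of the unknown initial overlaps. Hessian outliers along training are studied by Bonnaire et al. (2024) and Ben Arous et al. (2025), and early-warning signals are tested empirically by Xu (2026) and Howe (2026). The closest guarantee for an observable statistic is that of [OC], whose reports precede a stage by at most a vanishing fraction of its duration.

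Several of our tools are borrowed. Partial-trace and smoothing algorithms exploit the fact that a Laplacian lowers the degree of the signal (Hopkins et al., 2016; Damian et al., 2023). Onatski et al. (2013) showed that linear spectral statistics carry information about subcritical spikes. We use the rotation-averaged second moment of Montanari et al. (2015) and the change of variables of Johansson (1998). Das & Schramm (2026) compare stopped planted and null dynamics on a fixed tensor.

## 2 SETTING

### 2.1 Model and online dynamics

Fix $p\ge3$, $r\ge2$ and $\lambda_1,\dots,\lambda_r>0$. In (1), $W^t$ is the symmetrization of a tensor with i.i.d. centered sub-Gaussian entries of variance $\nu^2>0$. For $X=(x_1,\dots,x_r)$ with $X^\top X=I$, the loss is $\mathcal L(X;Y)=-\sum_j\lambda_j\langle Y,x_j^{\otimes p}\rangle$. Its Stiefel gradient is $\nabla_{\rm St}\mathcal L=\nabla\mathcal L-X\operatorname{Sym}(X^\top\nabla\mathcal L)$. The update is

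$$X_t=(X_{t-1}+\Xi_t)(I+\Xi_t^\top\Xi_t)^{-1/2},\qquad \Xi_t=-\frac h{\sqrt N}\nabla_{\rm St}\mathcal L(X_{t-1};Y^t).\tag{3}$$

Put $d=p-2$ and $D=N-r$. We define the plateau scale $S$ and assume throughout that

$$S:=\frac{N^{d/2}}h,\qquad \Lambda:=\frac S{N^d}=\frac1{h^2S},\qquad \log N\ll\Lambda\ll\sqrt N.\tag{4}$$

Here $h$ is the $h_N$ of [OC], and $S$ is a constant multiple of its $S_N$. The range (4) contains the fastest step sizes treated there.

### 2.2 Deadlines and latent stages

Let $V=(v_1,\dots,v_r)$ and $z=\sqrt N\,V^\top X_0$. The *deadline* of the pair $(i,j)$ is

$$s_{ij}:=\big(pd\,\lambda_i\lambda_jz_{ij}^d\big)^{-1},\tag{5}$$

so $T_{ij}=Ss_{ij}$ in (2). Let $\mathcal Z$ be the open set of $z$ whose deadlines are finite, positive and distinct. Limits are taken along any sequence of initializations for which $z$ converges in $\mathcal Z$. Consistency statements therefore also hold for Haar initialization, conditioned on positive overlaps when $p$ is odd.

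Start from $I_0=J_0=[r]$. Let $(i_k^*,j_k^*)$ minimize $s_{ij}$ over $I_{k-1}\times J_{k-1}$, call the minimum $s_k^*$, and delete that row and column to obtain $I_k,J_k$. For fixed $\varepsilon_{\rm rec}\in(0,1/4]$, the stage times are

$$\tau_k:=\inf\{t:|m_{i_k^*j_k^*}(X_t)|\ge1-\varepsilon_{\rm rec}\}.$$

Under the hypotheses of [OC], its certified times exceed these by $O(h^{-1}\log N)$ with high probability (Proposition B.25 there). That difference is negligible in all results below.

### 2.3 Observable statistics

Let $x$ be column $j$ of $X_{t-1}$, and let the columns of $Q$ be an orthonormal basis of $\operatorname{span}(X_{t-1})^\perp$. Put $M_{j,t}=Q^\top Y^t(x^{\otimes d})Q$. The column loss and transverse Hessian of [OC] are

$$U_{j,t}=\frac{\langle Y^t,x^{\otimes p}\rangle}{\sqrt N},\qquad \mathscr K_{j,t}=p\lambda_jU_{j,t}I_D-\frac{p(p-1)\lambda_j}{\sqrt N}M_{j,t}.$$

The left side of (2) is the *countdown*

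$$E_j(t):=\exp\Big(-h\sum_{u\le t}Z_{j,u}\Big),\qquad Z_{j,t}:=\frac{pd\lambda_j}{\sqrt N}\operatorname{tr}M_{j,t}.\tag{6}$$

Its latent counterparts are

$$P_j(s):=\prod_{i=1}^r\Big(1-\frac s{s_{ij}}\Big),\qquad f_j(s):=-\frac{P_j'(s)}{P_j(s)}=\sum_{i=1}^r\frac1{s_{ij}-s}.\tag{7}$$

We compare three records of the first $n$ steps.

- The *first-order record* contains $X_0$ and all vectors $Y^t(x_{j,t-1}^{\otimes(p-1)})$. It determines every iterate, gradient and column loss.
- The *$\ell$-edge record* adds the $\ell$ smallest and $\ell$ largest eigenvalues of every $\mathscr K_{j,t}$.
- The *full record* adds all eigenvalues of every $\mathscr K_{j,t}$.

For lower bounds, $\mathbb P_z$ denotes the law in which $X_0$ is fixed and $V$ is uniform subject to $\sqrt N\,V^\top X_0=z$. A *pure-noise run* is (3) with $Y^t=W^t$.

## 3 MAIN RESULTS

### 3.1 Forecasting algorithm

**Algorithm 1** (window $n$, lag $\eta$).

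1. For each $j$, find the polynomial $\widehat P_j$ of degree at most $r$, with $\widehat P_j(0)=1$, that minimizes
$$\sum_{t=1}^n\Big[E_j(t)-E_j(t-1)-\widehat P_j\big(\tfrac tS\big)+\widehat P_j\big(\tfrac{t-1}S\big)\Big]^2.$$
Let $\mathcal S_j$ be its set of roots. Abort unless there are $r$ distinct positive roots. Set $J=[r]$ and $k=1$.
2. Let $\hat s_k$ be the smallest element of $\bigcup_{j\in J}\mathcal S_j$, and let $\hat\jmath_k$ be its column. Announce $(\hat\tau_k,\hat\jmath_k)=(S\hat s_k,\hat\jmath_k)$ and remove $\hat\jmath_k$ from $J$. Stop if $k=r$.
3. Put $a=\hat s_k+\eta$ and $b=\hat s_k+2\eta$, and wait until step $\lfloor bS\rfloor$. For each $j\in J$, delete the root whose removal brings $\prod_{s\in\mathcal S_j}\frac{s-b}{s-a}$ closest to $E_j(\lfloor bS\rfloor)/E_j(\lfloor aS\rfloor)$. Increase $k$ and return to step 2.

### 3.2 Theoretical guarantees

**Theorem 3.1 (Countdown polynomial).** *For every fixed $\eta\in(0,s_1^*)$ and every $j$,*

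$$\max_{t\le(s_1^*-\eta)S}|E_j(t)-P_j(t/S)|=O_{\mathbb P}(\Lambda^{-1/2}).$$

Define the critical window and the information level by

$$n_*:=S\Lambda^{-1/(2r-1)},\qquad \mathcal J:=(n/n_*)^{2r-1},$$

and set

$$\sigma_j^2:=\frac{2pd^2\nu^2\lambda_j^2}{p-1},\qquad c_r:=\frac{\sqrt{2r-1}}r\binom{2r-2}{r-1},\qquad \varsigma(z):=\frac{c_r\,\sigma_{j_1^*}\,(s_1^*)^r}{\prod_{i\ne i_1^*}(1-s_1^*/s_{ij_1^*})}.$$

**Theorem 3.2 (Forecasts of all stages).** *Let $n_*\ll n\ll S$. Fix $\eta>0$ below one third of the smallest gap between deadlines. With probability tending to one, Algorithm 1 announces $\hat\jmath_k=j_k^*$ for all $k$, issues the first forecast at step $n$, and issues forecast $k+1$ by step $\tau_k+3\eta S$. Moreover, $\hat\tau_k/\tau_k\to1$ in probability for all $k$, and*

$$\sqrt{\mathcal J}\,\Big(\frac{\hat\tau_1}{\tau_1}-1\Big)\Longrightarrow\mathcal N\big(0,\varsigma(z)^2\big).$$

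**Theorem 3.3 (Optimality).** *Let the noise be Gaussian and $n=o(S)$. Fix $z\in\mathcal Z$ and a neighborhood $\mathcal U\subset\mathcal Z$ of $z$. Let $\tilde\tau$ be any function of the full record of $n$ steps.*

*(a) If $n=O(n_*)$, there is $c>0$ such that*
$$\liminf_N\sup_{z'\in\mathcal U}\mathbb P_{z'}\big(|\tilde\tau/\tau_1-1|>c\big)>0.$$
*The lower limit is at least $1/2$ if $n=o(n_*)$.*

*(b) If $n\gg n_*$, then for every $y>0$,*
$$\liminf_N\sup_{z'\in\mathcal U}\mathbb P_{z'}\big(\sqrt{\mathcal J}\,|\tilde\tau/\tau_1-1|>y\big)\ge\mathbb P\big(|\mathcal N(0,\varsigma(z)^2)|>y\big).$$

Thus $n_*$ is the threshold for forecasting. Letting $\mathcal U$ shrink shows that Algorithm 1 is locally asymptotically minimax above it.

**Theorem 3.4 (What remains invisible).** *Let the noise be Gaussian and $n\le(s_1^*-\eta)S$ for a fixed $\eta>0$.*

*(a) If $\ell=o(N\Lambda^{-3/2})$, the total variation distance between the laws of the $\ell$-edge record under $\mathbb P_z$ and under a pure-noise run tends to zero.*

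*(b) For every $z\in\mathcal Z$ there is $z'\in\mathcal Z$, with the same $s_1^*$ and a different $s_2^*$, such that the laws of the full record under $\mathbb P_z$ and $\mathbb P_{z'}$ are mutually contiguous. Hence no forecast of $\tau_2$ from this record is consistent at both.*

**Roles of the bulk and the edge.** Part (a) always covers $\ell=O(N^{1/4})$, which includes the default index in the experiments of [OC]. For polylogarithmic $\Lambda$ it covers $\ell=N^{0.99}$. The finding that the Hessian does not improve on the loss is therefore a feature of the spectral edge. Part (b) explains step 3 of the algorithm: the first plateau reveals the deadlines in each column, but does not determine which spike owns which deadline.

## 4 CONCLUSION

The transverse Hessian spectrum supports a task that losses and gradients cannot: forecasting the end of a plateau near its beginning. One scalar per column and step suffices, and it is asymptotically efficient.

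The lower bounds assume Gaussian noise and concern the first plateau. They do not restrict an observer who keeps eigenvectors or the tensors themselves. Step sizes with $\Lambda\gtrsim\sqrt N$ and growing rank are not treated, and we make no finite-size claims.

## REFERENCES

[OC] Anonymous. Observable clocks for sequential recovery in tensor PCA. Under review, ICLR 2027.

B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. *NeurIPS*, 2022.

G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22, 2021.

G. Ben Arous, R. Gheissari, J. Huang, A. Jagannath. Spectral alignment of stochastic gradient descent for high-dimensional classification tasks. *Ann. Appl. Probab.* 35, 2025.

G. Ben Arous, C. Gerbelot, V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. *Comm. Pure Appl. Math.* 79, 2026.

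T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. arXiv:2403.02418, 2024.

A. Damian, E. Nichani, R. Ge, J. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.

A. Das, T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I. arXiv:2610.16705, 2026.

L. Erdős, H.-T. Yau, J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.

S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.

G. L. Howe. Capability emergence can be forecast. arXiv:2609.19000, 2026.

K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 1998.

A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods. *NeurIPS*, 2015.

A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.

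Y. Ren, E. Nichani, D. Wu, J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

Y. Xu. Early-warning signals of grokking via loss-landscape geometry. arXiv:2602.16967, 2026.

## A SEQUENTIAL RECOVERY WITH SHARP TIMES

Put $c_{ij}=p\lambda_i\lambda_j$ and $\zeta_{ij}(s)=z_{ij}(1-s/s_{ij})^{-1/d}$. Then $\zeta_{ij}'=c_{ij}\zeta_{ij}^{p-1}$ and $d\,c_{ij}\zeta_{ij}(s)^d=1/(s_{ij}-s)$. Write $m_{ij,t}=m_{ij}(X_t)$.

**Proposition A.1.**

*(a) If $n=\alpha S\le(s_1^*-\eta)S$, then $\max_{t\le n}|\sqrt N m_{ij,t}-\zeta_{ij}(t/S)|=O_{\mathbb P}(\sqrt{\alpha/\Lambda})$.*

*(b) For every $k$, $\tau_k/S=s_k^*+o_{\mathbb P}(1)$. For $k=1$ the error is $O_{\mathbb P}(\Lambda^{-1/2})$.*

*(c) Uniformly for $t/S$ in a compact subset of $(s_k^*,s_{k+1}^*)$, we have $\sqrt N m_{ij,t}=\zeta_{ij}(t/S)+o_{\mathbb P}(1)$ on $I_k\times J_k$. If exactly one of $i\in I_k$ and $j\in J_k$ holds, then $\sqrt N m_{ij,t}=o_{\mathbb P}(1)$.*

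*Proof.* We consider only times $t\le(s_r^*+2)S$, which is polynomial in $N$.

**Step 1. The overlap recursion.** Given the past, every unit linear functional of the noise gradient is centered and $C$-sub-Gaussian. A net argument gives $\|\Xi_t\|\le Ch$ at all times, with high probability. Multiplying (3) by $V^\top$ yields

$$m_{ij,t+1}=m_{ij,t}+h\,b_{ij}(m_t)+(\Theta_{ij,t+1}-\Theta_{ij,t})+O\big(h^2(\max_l|m_{il,t}|+N^{-1/2})\big),\tag{8}$$

$$b_{ij}=\Gamma_{ij}-\tfrac12\sum_{a,l}m_{il}\big(m_{al}\Gamma_{aj}+\Gamma_{al}m_{aj}\big),\qquad\Gamma_{ij}=c_{ij}m_{ij}^{p-1}.\tag{9}$$

Here $\Theta$ is a martingale with $Ch/\sqrt N$-sub-Gaussian increments. The last term of (8) comes from the polar factor $I+O(h^2)$, which acts on each row separately. Doob's and Azuma's inequalities give

$$\max_{t\le n}|\Theta_t|=O_{\mathbb P}\big(h\sqrt{n/N}\big),\qquad|\Theta_t-\Theta_{t'}|\le h\sqrt{|t-t'|/N}\,\log N,\tag{10}$$

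the latter for all $t,t'$ with high probability. We work on these events and on the high-probability event $\sqrt N\max_t|\Theta_t|\le\Lambda^{-1/3}$.

**Step 2. The first plateau.** While the rescaled overlaps $y=\sqrt N m$ are bounded, (8) reads

$$\Delta y_{ij}=S^{-1}c_{ij}y_{ij}^{p-1}+\sqrt N\,\Delta\Theta_{ij}+O\big((NS)^{-1}+h^2\big).$$

Over $n$ steps, the last two terms and the Euler error of $\zeta$ sum to $O_{\mathbb P}(\sqrt{\alpha/\Lambda})$. Gronwall's inequality, stopped when $\max|y-\zeta|$ exceeds one, proves (a).

**Step 3. The induction.** Relabel rows and columns, together with the $c_{ij}$, so that $(i_k^*,j_k^*)=(k,k)$. For even $p$, change the signs of the spikes so that $z_{kk}>0$. Write $q_a=m_{aa}$. At stage $k$, let

- $w$ be the largest $|m_{ij}|$ with $i\ne j$ and $\min(i,j)<k$;
- $u$ be the largest $|m_{ij}|$ with $i,j\ge k$ and $(i,j)\ne(k,k)$;
- $\bar q=\max(|q_k|,u)$.

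Empty maxima are zero, and $\tau_0=s_0^*=0$. The induction hypothesis concerns $t_0=\tau_{k-1}$. It states that $t_0/S=s_{k-1}^*+o(1)$ and that, at time $t_0$,

$$q_a\ge\tfrac34\ \ (a<k),\qquad w\le CN^{-1/2},\qquad\sqrt Nm_{ij}=\zeta_{ij}(s_{k-1}^*)+o(1)\ \ (i,j\ge k).$$

Fix a large $K$. Let $T$ be the first time after $t_0$ at which $\max(u,w)>KN^{-1/2}$, or $q_k\le0$, or $t=\tau_k$, or $t\ge(s_k^*+1)S$. Sums below run over $t_0\le t<T$. The estimates use only pre-update states, so they hold through $T$. Constants depend on $K$ only where indicated.

Each summand in (9) has degree $p+1$ and contains the factors $m_{il},m_{al},m_{aj}$ along the walk $i,l,a,j$. A walk between indices $\ge k$ that visits an index $<k$ has two factors bounded by $w$. Inspecting the other walks gives, for $i,j\ge k$,

$$b_{ij}=O(w^2)+\begin{cases}c_{kk}q_k^{p-1}(1-q_k^2)+O(u^2\bar q^{\,p-1}),&i=j=k,\\ \Gamma_{ij}+O(u^2\bar q^{\,p-1}),&i,j>k,\\ \Gamma_{ij}+O(u\bar q^{\,p}),&\text{otherwise.}\end{cases}\tag{11}$$

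**Step 4. Recovered rows and columns.** Before $T$, every diagonal entry satisfies $\Delta q_a=h[c_{aa}q_a^{p-1}(1-q_a^2)+o(1)]$. Thus $q_a\ge3/4$ persists for $a<k$. For fixed small $\epsilon_0$, the leader $q_k$ spends $O(1/h)$ steps in $(\epsilon_0,3/4)$.

Let $i\ne j$ and $\min(i,j)<k$. Every walk from $i$ to $j$ has a factor bounded by $w$. Separating the terms with exactly one off-diagonal factor gives

$$b_{ij}=-\big(\tfrac12c_{ii}q_i^p+c_{jj}q_j^p\big)m_{ij}-\tfrac12c_{jj}q_iq_j^{p-1}m_{ji}+o(1)\,w.$$

Outside the $O(1/h)$ exceptional steps, either $q_j\ge3/4$, or $|q_j|\le\epsilon_0$ and $q_i\ge3/4$. In both cases the damping coefficient of $m_{ij}$ exceeds the absolute coefficient of $m_{ji}$ by a positive constant.

The vector $\mathbf w$ of these entries therefore obeys $\mathbf w_{t+1}=(I-hA_t)\mathbf w_t+\Delta\Theta+O(h^2)$ with $\|A_t\|\le C$. For some $\kappa>0$, every product of $l$ consecutive factors $I-hA_t$ has $\ell^\infty$ operator norm at most $Ce^{-\kappa hl}$. Solve the recursion, sum the noise by parts, and use (10):

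$$w_t\le Ce^{-\kappa h(t-t_0)}N^{-1/2}+C\big(h+\sqrt{h/N}\log N\big),\qquad h\sum w_t^2=o(N^{-1/2}).\tag{12}$$

The second term in the bound on $w_t$ is $o(N^{-1/2})$. For large $K$, the stop $T$ is therefore not caused by $w$.

**Step 5. The leader.** Subtract from $q_k$ its accumulated martingale increments and $O(hw^2)$ terms, and call the result $\tilde q$. Then $\epsilon:=\sqrt N\max|q_k-\tilde q|$ is $o(1)$, and it is $O_{\mathbb P}(\Lambda^{-1/2})$ when $k=1$. While $\tilde q\ge\tilde q_{t_0}\asymp N^{-1/2}$, (8) and (11) give

$$\Delta\tilde q=hc_{kk}\tilde q^{\,p-1}\big[1-\tilde q^2+O_K(\epsilon+\Lambda^{-1})\big].$$

The bracket is at least $\varepsilon_{\rm rec}/2$. Hence $\tilde q$ increases, the formula remains valid, and $q_k$ stays positive. Summing $\Delta\tilde q$ and $\tilde q^{-d}\Delta\tilde q$ gives

$$h\sum\tilde q^{\,p-1}\le C,\qquad h\sum\tilde q\le CN^{(d-1)/2}\log N.\tag{13}$$

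Also $-\Delta(\tilde q^{-d})=d\,hc_{kk}[1+O_K(\tilde q+\epsilon+\Lambda^{-1})]$. Summing this identity yields

$$\frac{T-t_0}S=\frac{(\sqrt N\tilde q_{t_0})^{-d}-(\sqrt N\tilde q_T)^{-d}}{d\,c_{kk}}+O_K\Big(\epsilon+\frac1\Lambda+\frac{\log N}{\sqrt N}\Big).$$

Thus $T\le(s_k^*+o(1))S$, and (b) follows once we show $T=\tau_k$.

**Step 6. The other active overlaps.** Fix a small $\eta>0$ and put $t_1=\lfloor(s_k^*-\eta)S\rfloor$. By (12), the argument of Step 2 gives $\sqrt Nm_{ij}=\zeta_{ij}+o(1)$ for $i,j\ge k$ up to $t_1$. In particular $\sqrt Nu\le L$ up to $t_1$, with $L$ independent of $\eta$ and $K$.

The accumulated retraction errors in rows $i\ge k$ are $O_K(N^{-1/2}\Lambda^{-1}\log N)=o(N^{-1/2})$, by (13) and (4). So for $t_1\le t\le T$,

$$u_t\le\frac{L+1}{\sqrt N}+Ch\sum_{t_1\le t'<t}(u_{t'}^d+\bar q_{t'}^{\,p})\,u_{t'},\qquad h\sum_{t_1\le t'<T}(u_{t'}^d+\bar q_{t'}^{\,p})\le2\eta K^d+C.$$

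Gronwall's inequality gives $\sqrt Nu\le(L+1)e^{C+C\eta K^d}$. This is below $K$ if we take $K$ large and then $\eta$ small. Hence $T=\tau_k$.

For $i,j>k$, the errors in (11) sum to $o(N^{-1/2})$ by (12) and (13). These overlaps therefore follow $\zeta_{ij}$ through $\tau_k$, which completes the induction. Part (c) is (12) together with the first paragraph of this step, applied at stage $k+1$. ∎

## B THE COUNTDOWN AND ITS FORECASTS

Let $x$ be a unit vector, and let $A,A'$ be symmetric matrices that annihilate $x$. Only the $2\cdot d!$ permutations preserving the two matrix slots contribute to the following inner product, so

$$\big\langle\operatorname{Sym}(x^{\otimes d}\otimes A),\operatorname{Sym}(x^{\otimes d}\otimes A')\big\rangle=\frac{2\operatorname{tr}(AA')}{p(p-1)}.\tag{14}$$

Since $\|Q^\top v_i\|^2=1-\sum_lm_{il}^2$, definition (6) gives

$$hZ_{j,t}=\frac{f_{j,t}}S+h\,\xi_{j,t},\qquad f_{j,t}:=d\sum_ic_{ij}\big(\sqrt Nm_{ij,t-1}\big)^d\Big(1-\sum_lm_{il,t-1}^2\Big).\tag{15}$$

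The $\xi_{j,t}$ are uniformly sub-Gaussian martingale differences. By (14) with $A=A'=QQ^\top$, their conditional variance is exactly $\sigma_j^2D/N$.

**Proof of Theorem 3.1.** For $n=\alpha S\le(s_1^*-\eta)S$, Proposition A.1(a) gives

$$\max_{t\le n}|f_{j,t}-f_j(t/S)|=O_{\mathbb P}\big(\sqrt{\alpha/\Lambda}+N^{-1}\big).\tag{16}$$

Sum (15) and use $\log P_j(s)=-\int_0^sf_j$. Uniformly in $t\le n$,

$$\log E_j(t)-\log P_j(t/S)=-h\sum_{u\le t}\xi_{j,u}+O_{\mathbb P}\big(\alpha\sqrt{\alpha/\Lambda}+\alpha/N\big).\tag{17}$$

By Doob's inequality, the first term on the right is uniformly $O_{\mathbb P}(\sqrt{\alpha/\Lambda})$. Exponentiating proves the theorem. ∎

Let $\mathsf L$ be the monic Legendre polynomial of degree $r-1$ on $[0,1]$. Its classical norm formula reads

$$\int_0^1\big(r\,\mathsf L(y)\big)^2dy=c_r^{-2}.\tag{18}$$

**Proof of Theorem 3.2.** Now $\alpha=n/S\to0$ and $\mathcal J=\Lambda\alpha^{2r-1}\to\infty$. On the window, $P_j=1+O(\alpha)$. So (17) gives, uniformly in $t\le n$,

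$$e_t:=E_j(t)-P_j(t/S)=-h\sum_{u\le t}\xi_{j,u}+o_{\mathbb P}\big(\sqrt{\alpha/\Lambda}\big).$$

Write $\widehat P_j(s)-P_j(s)=\sum_{l=1}^ra_l(s/\alpha)^l$, and put $\psi_l(t)=n[(t/n)^l-((t-1)/n)^l]$. The normal equations are

$$\Big(\frac1n\sum_{t\le n}\psi(t)\psi(t)^\top\Big)a=\sum_{t\le n}\psi(t)(e_t-e_{t-1}).$$

The matrix on the left converges to the Gram matrix $\mathcal G$ of $(ly^{l-1})_{l\le r}$ in $L^2[0,1]$. Each $\psi_l$ is bounded and monotone, so summation by parts shows that the remainder in $e_t$ is negligible. The martingale central limit theorem gives $\sqrt{\Lambda/\alpha}\;a\Rightarrow\mathcal N(0,\sigma_j^2\mathcal G^{-1})$.

The number $1/(\mathcal G^{-1})_{rr}$ is the squared distance from $ry^{r-1}$ to the polynomials of lower degree, which is (18). Since $\alpha\to0$, only $l=r$ survives the rescaling. Coefficient by coefficient,

$$\sqrt{\mathcal J}\,\big(\widehat P_j(s)-P_j(s)\big)\Longrightarrow\sigma_jc_r\,g\,s^r,\qquad g\sim\mathcal N(0,1).$$

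The roots of $P_j$ are simple. Hence, with probability tending to one, $\widehat P_j$ has $r$ distinct positive roots, and they converge to the deadlines of column $j$.

Take $j=j_1^*$. Adding $\beta s^r$ to $P_j$ changes the root $s_1^*$ by the relative amount

$$-\frac{\beta\,(s_1^*)^{r-1}}{P_j'(s_1^*)}+O(\beta^2)=\frac{\beta\,\varsigma(z)}{\sigma_jc_r}+O(\beta^2).\tag{19}$$

The delta method gives the stated normal limit with $Ss_1^*$ in place of $\tau_1$. Proposition A.1(b) permits the replacement, because $\Lambda^{-1/2}=o(\mathcal J^{-1/2})$.

Suppose now that the first $k$ announcements and all earlier deletions are correct. With high probability, the interval $[a,b]$ of step 3 lies in a fixed compact subset of $(s_k^*,s_{k+1}^*)$. For $j\in J_k$, Proposition A.1(c), (15) and Doob's inequality give

$$\frac{E_j(\lfloor bS\rfloor)}{E_j(\lfloor aS\rfloor)}=\prod_{i\in I_k}\frac{s_{ij}-b}{s_{ij}-a}+o_{\mathbb P}(1).$$

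The candidates $s_{ij}$, $i\in I_{k-1}$, are distinct and exceed $s_k^*+3\eta$. The map $s\mapsto(s-b)/(s-a)$ is positive and strictly increasing there. Different deletions therefore give different limiting products, and step 3 deletes the root belonging to row $i_k^*$. Induction and Proposition A.1(b) finish the proof. ∎

## C INFORMATION IN THE RECORDS

The noise is now Gaussian, and $n=\alpha S\le(s_1^*-\eta)S$. By Proposition A.1(a), there is a constant $L$ such that the event

$$\mathcal A=\Big\{\max_{t\le n}\max_{i,j}|m_{ij,t}|\le LN^{-1/2}\Big\}$$

has probability tending to one. We write $G$ for a $D\times D$ GOE matrix, with density proportional to $\exp(-\frac D4\operatorname{tr}G^2)$.

### C.1 The first-order record

**Lemma C.1.** *The law of the first-order record under $\mathbb P_z$ is at total variation distance $o(1)$ from its pure-noise law $\mathsf R$.*

*Proof.* At state $X$, the new first-order data are equivalent to the projection of $Y^t$ onto the spaces $\{\operatorname{Sym}(x_j^{\otimes(p-1)}\otimes y):y\in\mathbb R^N\}$, $j\le r$. These spaces are mutually orthogonal because $p\ge3$. If $v,v'$ have overlaps $m,m'$ with $x_j$, the projections of $v^{\otimes p}$ and $v'^{\otimes p}$ onto the $j$th space have inner product

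$$(mm')^{p-1}\big[p\langle v,v'\rangle-(p-1)mm'\big].$$

Let $\mu_t(V)$ be the projected signal at step $t$, replaced by zero whenever an entry of $V^\top X_{t-1}$ exceeds $LN^{-1/2}$ in modulus. This replacement changes the law of the record by at most $\mathbb P_z(\mathcal A^c)$. Given $V$, the modified likelihood ratio with respect to $\mathsf R$ is

$$\rho_V=\exp\Big(\nu^{-2}\sum_{t\le n}\big[\langle\mu_t(V),Y^t\rangle-\tfrac12\|\mu_t(V)\|^2\big]\Big).$$

The product $\rho_V\rho_{V'}$ equals a mean-one exponential martingale times $\exp(\nu^{-2}\sum_t\langle\mu_t(V),\mu_t(V')\rangle)$. On every path,

$$|\langle\mu_t(V),\mu_t(V')\rangle|\le CN^{-d}\Big(N^{-1}+\sum_{i,i'}|\langle v_i,v'_{i'}\rangle|\Big).$$

For independent $V,V'$, each $|\langle v_i,v'_{i'}\rangle|$ is at most $C/N+|\theta|$, where $\theta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^D$. Since $nN^{-d}\le C\Lambda=o(\sqrt N)$, Hölder's inequality gives

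$$\mathbb E_{\mathsf R}\big(\mathbb E_V\rho_V\big)^2\le e^{C\Lambda/N}\,\mathbb Ee^{C\Lambda|\theta|}\to1.$$

The $\chi^2$ divergence of the modified mixture from $\mathsf R$ therefore tends to zero. ∎

### C.2 Reduction of the spectra to their traces

**Lemma C.2.** *Let $B$ be symmetric, of rank at most $r$, with $\|B\|_{\rm op}$ sufficiently small. Then*

$$\chi^2\Big(\operatorname{spec}(G+B)\,\Big\|\,\operatorname{spec}\big(G+\tfrac{\operatorname{tr}B}DI\big)\Big)\le C\|B\|_{\rm op}^4.$$

*Proof.* Put $B_0=B-\frac{\operatorname{tr}B}DI$ and let $O$ be Haar orthogonal. By rotation invariance and data processing, it suffices to compare the matrices $G+OB_0O^\top$ and $G$. Their $\chi^2$ divergence is $\mathbb Ee^{\Upsilon}-1$, where

$$\Upsilon=\frac D2\operatorname{tr}(B_0OB_0O^\top)=\frac12\sum_{a,l\le r}\beta_a\beta_l\,(DO_{al}^2-1)$$

in an eigenbasis of $B$ whose possibly nonzero eigenvalues are $\beta_1,\dots,\beta_r$. The variables $DO_{al}^2-1$ are centered and uniformly sub-exponential. Thus $\Upsilon$ is centered with sub-exponential norm $O(\|B\|_{\rm op}^2)$, which proves the bound. ∎

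For an array $\phi=(\phi_{j,t})_{j\le r,\,t\le n}$, let $\mathsf Q_\phi$ be the joint law of the spectra of independent matrices

$$G_{j,t}+\frac1D\sqrt{\frac{2N}D}\,\frac{\phi_{j,t}}{\sigma_jN^{d/2}}\,I.$$

The trace of $G$ is $\mathcal N(0,2)$ and is independent of its traceless part. So $(\mathsf Q_\phi)$ is a Gaussian shift family in the traces, accompanied by independent noise. Under $\mathsf Q_\phi$,

$$\log\frac{d\mathsf Q_{\phi'}}{d\mathsf Q_\phi}\sim\mathcal N\Big(-\tfrac12\|\phi'-\phi\|^2,\ \|\phi'-\phi\|^2\Big),\qquad\|\phi\|^2:=\frac ND\cdot\frac\Lambda S\sum_{j,t}\frac{\phi_{j,t}^2}{\sigma_j^2}.\tag{20}$$

Let $f=(f_{j,t})$ be the random array in (15), and let $\bar f(z)=(f_j(t/S))$ be its deterministic counterpart.

**Proposition C.3.** *The law of the full record under $\mathbb P_z$ and the product $\mathsf R\otimes\mathsf Q_{\bar f(z)}$ are mutually contiguous. If $n=o(S)$, their total variation distance tends to zero.*

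*Proof.* Given $U_{j,t}$, the spectrum of $\mathscr K_{j,t}$ is equivalent to that of $H_{j,t}=\sqrt{p(p-1)/(\nu^2D)}\,M_{j,t}$. We record the latter.

The noise in $H_{j,t}$ involves tensors with exactly two factors in $\operatorname{span}(X_{t-1})^\perp$. The first-order data involve at most one such factor. These tensor subspaces are orthogonal, as are those of different columns, and the update uses only first-order data. By (14), conditionally on $V$ and the entire first-order record, the $H_{j,t}$ are independent and distributed as $G+B_{j,t}$, where

$$B_{j,t}=\sqrt{\frac{p(p-1)N}{\nu^2D}}\sum_i\lambda_im_{ij,t-1}^d\,(Q^\top v_i)(Q^\top v_i)^\top,\qquad\operatorname{tr}B_{j,t}=\sqrt{\frac{2N}D}\,\frac{f_{j,t}}{\sigma_jN^{d/2}}.$$

On $\mathcal A$ we have $\|B_{j,t}\|_{\rm op}\le CN^{-d/2}$. By Lemma C.2, the conditional law of all the spectra has relative entropy at most $CnN^{-2d}\le C\Lambda N^{-d}=o(1)$ with respect to $\mathsf Q_f$. By Pinsker's inequality,

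$$\text{replacing this conditional law by }\mathsf Q_f\text{ costs }o(1)\text{ in total variation.}\tag{21}$$

Next, (16) gives $\|f-\bar f(z)\|^2=O_{\mathbb P}(\alpha^2+\Lambda N^{-2})$. Replace $\mathsf Q_f$ by $\mathsf Q_{\bar f(z)}$, keeping the law of $V$ and of the first-order record. By (20), the log-likelihood ratio of this replacement is tight under both joint laws, and it tends to zero if $\alpha\to0$. The spectra are now independent of the first-order record, and Lemma C.1 completes the proof. ∎

*Role of Proposition C.3.* Early in the plateau, the full record amounts to observing the $r$ functions $f_j$ in white noise. Theorem 3.3 becomes a calculation in that experiment.

**Proof of Theorem 3.3.** Enlarging $n$ if necessary, assume $n\to\infty$. Let $j=j_1^*$ and

$$\Psi(s)=r\alpha^{r-1}\int_0^s\mathsf L(s'/\alpha)\,ds'.$$

The coefficients of $\Psi$ converge to those of $s^r$. For small $\beta$, define $z^\beta\in\mathcal U$ by replacing the deadlines of column $j$ with the nearby roots of $P_j+\beta\Psi$, keeping all signs. On $[0,\alpha]$ we have $P_j=1+O(\alpha)$ and $\Psi=O(\alpha^r)$. By (7), the function $f_j$ changes there by

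$$-\beta\,r\alpha^{r-1}\big[\mathsf L(s/\alpha)+O(\alpha)\big].$$

By (18) and (20), there is an array $\mathbf e$ of norm one, independent of $\beta$, such that

$$\bar f(z^\beta)-\bar f(z)=\frac{\beta\sqrt{\mathcal J}}{\sigma_jc_r}\,\big(\mathbf e+o(1)\big)\quad\text{in the norm of (20).}\tag{22}$$

(a) Fix a small $\beta\ne0$. By (19) and Proposition A.1(b), $\tau_1/S$ has different limits under $\mathbb P_z$ and $\mathbb P_{z^\beta}$. For small $c$, a forecast with relative error at most $c$ therefore identifies which law holds. If $\mathcal J=O(1)$, then (22) and Proposition C.3 show that the two laws of the record are mutually contiguous. The sum of the two error probabilities is then bounded away from zero. If $\mathcal J\to0$, their total variation distance vanishes, and that sum is at least $1-o(1)$.

(b) Take $\beta=\vartheta\sigma_jc_r/\sqrt{\mathcal J}$, with $\vartheta$ uniform on $[-R,R]$. By (22) and Proposition C.3, up to $o(1)$ in total variation, the record is equivalent to one observation $\vartheta+g$, with $g\sim\mathcal N(0,1)$, and independent noise. By (19) and Proposition A.1(b),

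$$\sqrt{\mathcal J}\Big(\frac{\tau_1}{Ss_1^*(z)}-1\Big)=\varsigma(z)\,\vartheta+o_{\mathbb P}(1).$$

A forecast with $\sqrt{\mathcal J}|\tilde\tau/\tau_1-1|\le y$ thus yields an estimate of $\vartheta$ with error at most $y/\varsigma(z)+o_{\mathbb P}(1)$. The posterior of $\vartheta$ is a unit normal centered at the observation and truncated to $[-R,R]$. The best probability of this event is therefore asymptotically at most $\mathbb P(|g|\le y/\varsigma(z))+o_R(1)$. Let $R\to\infty$. ∎

**Proof of Theorem 3.4(b).** In column $j_2^*$, exchange the deadlines of rows $i_1^*$ and $i_2^*$, and define $z'$ through (5). The first stage and all the functions $f_j$ are unchanged. Proposition C.3 gives mutual contiguity. The value $s_2^*(z)$ now lies in the row deleted at the first stage. Since deadlines are distinct, $s_2^*(z')\ne s_2^*(z)$, and Proposition A.1(b) gives the final assertion. ∎

### C.3 The spectral edges

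We use the following consequence of eigenvalue rigidity (Erdős et al., 2012, Theorem 2.2). For every fixed $A$ and all large $D$, with probability at least $1-D^{-A}$, the eigenvalue counting function of $G$ is everywhere within $D^{1/5}$ of $D$ times the semicircle distribution function on $[-2,2]$.

**Proof of Theorem 3.4(a).** By (21) and Lemma C.1, it suffices to compare the extreme eigenvalues under $\mathsf Q_\phi$ and $\mathsf Q_0$, uniformly over bounded arrays $\phi$. Each matrix is then $G+aI$ with $|a|\le CN^{-d/2}/D$.

By (4) and the assumption on $\ell$, we can choose $\omega$ with

$$\Lambda\omega\to0,\qquad\frac{D\omega^{3/2}}{\ell+N^{1/4}}\to\infty.$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to one on $\{|x|\ge2-\omega\}$ and zero on $\{|x|\le2-2\omega\}$, with $|\varphi'|\le2/\omega$. Let $\gamma$ be the ordered spectrum of $G$, and put $\gamma_i'=\gamma_i+a\varphi(\gamma_i)$. This map is a diffeomorphism and preserves order, since $|a|\ll\omega$. On the rigidity event, the $\ell$ extreme entries of $\gamma'$ on each side are those of $G+aI$.

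The density of $\gamma$ is proportional to $\prod_{i<l}|\gamma_i-\gamma_l|\,e^{-D\sum\gamma_i^2/4}$. Write $\varphi_{il}$ for the divided difference of $\varphi$ at $\gamma_i,\gamma_l$, with $\varphi_{ii}=\varphi'(\gamma_i)$. A change of variables gives

$$\mathrm{KL}(\gamma'\|\gamma)=\mathbb E\Big[\frac D4\sum_i(\gamma_i'^2-\gamma_i^2)-\sum_{i\le l}\log(1+a\varphi_{il})\Big].$$

This expression is nonnegative for both signs of $a$ and vanishes at zero, so its linear term vanishes. Hence

$$\mathrm{KL}(\gamma'\|\gamma)\le a^2\,\mathbb E\Big[D\sum_i\varphi(\gamma_i)^2+\sum_{i\le l}\varphi_{il}^2\Big].\tag{23}$$

On the rigidity event, for every $y\ge\omega$, at most $CDy^{3/2}$ eigenvalues satisfy $|\gamma_i|\ge2-y$. Each nonzero term of (23) involves an eigenvalue with $|\gamma_i|>2-2\omega$. For such an $i$, a dyadic decomposition in $2-|\gamma_l|$ gives

$$\sum_l\varphi_{il}^2\le C\sum_{b\ge0}\frac{D(2^b\omega)^{3/2}}{(2^b\omega)^2}\le CD\omega^{-1/2}.$$

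The bracket in (23) is therefore at most $CD^2\omega$ on the rigidity event, and it is polynomially bounded off that event. Thus $\mathrm{KL}(\gamma'\|\gamma)\le Ca^2D^2\omega\le CN^{-d}\omega$.

Over the $rn$ independent matrices, these relative entropies sum to $O(\Lambda\omega)=o(1)$. For large $A$, the rigidity failure probabilities also sum to $o(1)$. Pinsker's inequality completes the proof. ∎
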